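# Density inequalities for feedback and cut problems whose solutions leave a minor-free graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cycle formulation of the feedback vertex set problem has a logarithmic integrality gap, which Chudak, Goemans, Hochbaum and Williamson removed by using the sparsity of forests. We show that any excluded minor can play the role of the forest, for a class of problems that includes multicut, odd cycle transversal and group feedback vertex set. The input graph and the weights are arbitrary. If some solution of weight $W$ leaves a graph with no $K_h$ minor, our deterministic polynomial-time algorithm finds a solution of weight $O(h^2\log h)\,W$. Consequently, the constant guarantees known for minor-free graphs survive adversarial noise, at an additive cost proportional to the weight of the noise. Also, hitting all non-separating cycles of an embedded graph has a constant guarantee independent of the genus. The main step is a low-diameter decomposition theorem that assumes only that the minors at the scale of the decomposition are sparse.

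*Keywords:* Approximation algorithms; Feedback vertex set; Multicut; Graph minors; Low-diameter decomposition

---

Let $G=(V,E)$ be an undirected graph with $n$ vertices and non-negative vertex weights $w_v$. Many problems ask for a minimum-weight set $X\subseteq V$ that meets every member of some family of cycles or paths. Feedback vertex set (FVS), odd cycle transversal and multicut are examples. We call $G-X$ the *remainder* of the solution $X$. The natural linear program has one constraint for each cycle or path, and region growing rounds it with a logarithmic loss; see Garg, Vazirani and Yannakakis [12] and Lee and Wahlström [17].

Two ways of avoiding this loss are well known. The first is to restrict the input. Goemans and Williamson [13] obtained constant guarantees for feedback problems in planar graphs. If $G$ has no $K_h$ minor, the decomposition of Klein, Plotkin and Rao [15] gives guarantees that depend only on $h$ (see Tardos and Vazirani [19]). The loss in such decompositions was reduced to $O(h)$ by Abraham, Gavoille, Gupta, Neiman and Talwar [1], and to $O(\log h)$ by Conroy and Filtser [9].

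The second way is to use the structure of the remainder. For FVS the cycle formulation has gap $\Theta(\log n)$ [11]. Chudak, Goemans, Hochbaum and Williamson [8], explaining the algorithms of [2, 4], reduced the gap to two with inequalities which say that a forest has few edges. Later work has produced solvable relaxations for FVS and subset FVS (see [6, 7]), and Włodarczyk [22] has given a constant guarantee for weighted deletion to bounded treewidth.

In this paper we combine the two. We show that it is enough for the remainder of a good solution to exclude a minor, whatever the input graph may be.

The *density* $\nabla(G)$ is the least positive integer $d$ such that every simple minor $H$ of $G$ satisfies $|E(H)|\le d\,|V(H)|$. It is 1 for forests and at most 3 for planar graphs. By a theorem of Kostochka [16] and Thomason [20], it is $O(h\sqrt{\log h})$ for graphs with no $K_h$ minor. For the problems named in the abstract, we find in deterministic polynomial time a solution of weight at most

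$$O(1)\cdot\min\{\nabla(G-X)^2\,w(X) : X \text{ is a solution}\}.$$

The algorithm need not be told the density, and it never has to find a minor-free subgraph. Our constants are large. For FVS, and for inputs that are themselves minor-free, the earlier guarantees are better.

We add to the natural linear program one density inequality for each minor of $G$. When a feasible point is read as a length function, these inequalities force every minor built from short paths to be sparse. They say nothing about minors built from long paths, so $G$ may still be an expander and the decompositions of [1, 9, 15] do not apply. Plotkin, Rao and Smith [18] obtained separators from a hypothesis on shallow minors, but at a depth that includes a factor of $\log n$. We prove a decomposition theorem with no dependence on $n$. Its potential function is adapted from [1]. The new ingredient is a greedy rule which keeps every vertex from seeing many clusters and pays for doing so by counting the edges of a minor.

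The paper is organized as follows. Section 1 proves the two inequalities we need. Section 2 defines the class of problems and gives the integer program. Section 3 contains the decomposition algorithm, and Section 4 the approximation algorithm. Section 5 treats noisy graphs and surfaces.

## 1. Two inequalities

For a vector $x$ indexed by $V$, and a set or path $P$, we write $x(P)$ for the sum of $x_v$ over the vertices of $P$. We write $a_+$ for $\max\{a,0\}$.

A *model* of a simple graph $H$ in $G$ consists of:

- disjoint sets $B_i\subseteq V$, with centers $c_i\in B_i$, for $i\in V(H)$;
- for each $ij\in E(H)$, a path $P_{ij}$ from $c_i$ to $c_j$ formed by a path in $G[B_i]$ followed by a path in $G[B_j]$.

Given lengths $x\ge0$, the *span* of the model is the largest of the numbers $x(P_{ij})$.

**Lemma 1.1.** *Let $x$ be the incidence vector of a set $X$ with $\nabla(G-X)\le d$. Then every model of a graph $H$ in $G$ satisfies*

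$$\sum_{ij\in E(H)}x(P_{ij})\ \ge\ |E(H)|-d\,|V(H)|. \tag{1}$$

If $G$ is simple, $d=1$, $H=G[S]$ and the sets $B_i$ are single vertices, then (1) reads $\sum_{v\in S}\deg_{G[S]}(v)\,x_v\ge |E[S]|-|S|$. This is a weakened form of the degree inequalities of [8].

**Proof.** Let $H'$ consist of the edges $ij$ for which $P_{ij}$ avoids $X$, together with their ends. For $i\in V(H')$, the parts of these paths that lie in $B_i$ all contain $c_i$, so their union is connected. Hence $H'$ is a minor of $G-X$ and has at most $d\,|V(H)|$ edges. Every other edge of $H$ contributes at least 1 to the left-hand side. □

The second inequality is numerical. It will be used to choose the radii of clusters.

**Lemma 1.2.** *Let $k\ge1$ be an integer and $p=36k^2$. Let $y$ be real, let $\tau=\min\{2,(y-1)_+\}$, and let $z_1,\dots,z_j\in(0,1]$ with $j\le k$. Suppose that an integrable function $f$ on $[0,2]$ satisfies*

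$$f(t)\ge 4k \quad\text{for } t<y-1,$$

$$f(t)\ge (y-t)_+^p-\sum_{i:\ t<y-z_i}z_i^p\quad\text{for } t\ge y-1.$$

*Then*

$$\int_0^2 t^p f(t)\,dt\ \ge\ \frac{\tau^p}{36k}. \tag{2}$$

**Proof.** The term $z_i^p$ lowers the integral by at most

$$L_i=\frac{z_i^p\,(y-z_i)_+^{p+1}}{p+1}.$$

If $y\le0$, then $f\ge0$ and $\tau=0$, so (2) holds.

Suppose that $0<y\le2$. Since $z_i(y-z_i)\le y^2/4$, we have

$$\sum_i L_i\le \frac{ky}{p}\Big(\frac{y^2}{4}\Big)^p=\frac{y}{36k}\Big(\frac{y^2}{4}\Big)^p.$$

Consider the points $t=y/2+u$ with $0\le u\le y/(12k)$. They lie in $[0,2]$ and satisfy $t\ge y-1$. By Bernoulli's inequality, the positive term contributes on this interval

$$\int_0^{y/(12k)}\Big(\frac{y^2}{4}-u^2\Big)^p du\ \ge\ \Big(\frac{y^2}{4}\Big)^p\int_0^{y/(12k)}\Big(1-\frac{4pu^2}{y^2}\Big)du=\frac{y}{18k}\Big(\frac{y^2}{4}\Big)^p.$$

Thus the integral in (2) is at least $y\,(y^2/4)^p/(36k)$. If $y\le1$, this suffices because $\tau=0$. If $y>1$, it suffices because $y^2/4\ge y-1=\tau$.

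Finally, suppose that $y>2$, so that $\tau>1$. The interval $[0,\tau)$ contributes at least $4k\tau^{p+1}/(p+1)$. If $y\ge3$, this interval is the whole range. If $y<3$, then $z_i(y-z_i)\le y-1=\tau$ and $y-z_i\le2\tau$, so $\sum_iL_i\le 2k\tau^{p+1}/(p+1)$. In both cases the integral is at least $2k\tau^{p+1}/(p+1)\ge\tau^p/(36k)$. □

## 2. An integer programming formulation

We describe a problem by the vertex sets that may be left undeleted, which we call *admissible*. A *root path* of a rooted tree is a path in the tree that starts at the root. For an integer $q\ge2$, a *$q$-path problem* is one with the following properties.

- **(A1)** The empty set is admissible, and so is every subset of an admissible set.
- **(A2)** If every component of $G[S]$ has an admissible vertex set, then $S$ is admissible.
- **(A3)** If $T$ is a rooted tree in $G$ and $V(T)$ is not admissible, then the union of some $q$ or fewer root paths of $T$ has an inadmissible vertex set.

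A set $X$ is a *solution* if $V-X$ is admissible. We assume that admissibility can be tested in polynomial time and that the weights are integers. Some vertices may be declared undeletable, in which case solutions must avoid them. We assume that a solution exists.

Here are the main examples. In each of them (A1) and (A2) are immediate.

*Cycle families.* A family $\mathscr C$ of cycles satisfies the *three-path condition* [21] if no theta subgraph has exactly one of its three cycles in $\mathscr C$. These families are the unbalanced cycles of biased graphs. They include:

- all cycles, the odd cycles, and the cycles through a given set of vertices;
- the cycles of non-identity value in a group-labelled graph;
- the non-separating cycles, and the non-contractible cycles, of an embedded graph.

Call $S$ admissible if $G[S]$ contains no cycle of $\mathscr C$. Then (A3) holds with $q=2$, by the following standard argument. Choose a cycle $C\in\mathscr C$ in $G[V(T)]$ with the fewest edges outside $T$. If it has two or more such edges, their removal breaks $C$ into at least two segments. Some path of $T$, internally disjoint from $C$, joins two different segments. The two new cycles so formed have fewer edges outside $T$, and one of them is in $\mathscr C$, a contradiction. So $C$ is a fundamental cycle, and its vertices lie on two root paths. The same argument shows that a membership test for $\mathscr C$ gives a test for admissibility.

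*Multicut.* Given terminal pairs, call $S$ admissible if no component of $G[S]$ contains a pair. Then $q=2$. If the pairs are replaced by groups of at most $q$ terminals, none of which may lie wholly in one component, we get a $q$-path problem.

*Unique label cover.* Each edge prescribes a bijection between the $\sigma$ possible labels of its two ends, and $S$ is admissible if $G[S]$ has a consistent labelling. A label at the root determines all labels on $T$. If $V(T)$ is inadmissible, each root label is refuted by one edge and the two root paths to its ends. So $q=2\sigma$.

For an integer $d\ge1$, our integer program is

$$
\begin{aligned}
(IP_d)\quad \text{Min.}\quad &\sum_{v\in V}w_vx_v\\
\text{s.t.}\quad & x(S)\ge1, && S\subseteq V \text{ inadmissible},\\
&\sum_{ij\in E(H)}x(P_{ij})\ge|E(H)|-d\,|V(H)|, && \text{all models of all } H,\\
&x_v=0, && v \text{ undeletable},\\
&x_v\in\{0,1\}, && v\in V.
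\end{aligned}
$$

Let $(LP_d)$ be the relaxation with $0\le x_v\le1$. Every feasible point of $(IP_d)$ is the incidence vector of a solution. Conversely, (A1) and Lemma 1.1 give the following.

**Corollary 2.1.** *The incidence vector of every solution $X$ with $\nabla(G-X)\le d$ is feasible for $(IP_d)$.*

In particular, $(IP_d)$ is an exact formulation whenever all admissible sets induce graphs of density at most $d$.

## 3. The decomposition algorithm

Given lengths $x\ge0$, we say that a connected graph has *radius less than $R$* if it has a vertex that is joined to every vertex by a path $P$ within that graph with $x(P)<R$.

**Theorem 3.1.** *Let $G$ be a graph with rational lengths $x\ge0$ and weights $w\ge0$ on its vertices. Let $\Delta>0$ be rational, and let $k\ge1$ be an integer. In time polynomial in $k$ and the input size, one can find either*

1. *a model, of span at most $\Delta$, of a graph $H$ with $|E(H)|>\frac k2|V(H)|$; or*
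2. *a set $X\subseteq\{v:x_v>0\}$ such that every component of $G-X$ has radius less than $\Delta/2$, and*

$$w(X)\le \frac{3542\,k^2}{\Delta}\sum_{v\in V}w_vx_v. \tag{3}$$

We first describe the algorithm. Put

$$\ell_v=14x_v/\Delta,\qquad \mu_v=w_v\ell_v,\qquad p=36k^2.$$

The algorithm maintains a set $U$ of unprocessed vertices. Initially $U$ is $U_0=\{v:\ell_v\le1\}$, and $X=V-U_0$.

For $c,v\in U$, let $D(c,v)$ be the minimum of $\ell(P-v)$ over all paths $P$ from $c$ to $v$ in $G[U]$, or $\infty$ if there is no such path. Note that the last vertex is not counted. Define the *ball* and its *rim* by

$$B(c,r)=\{v\in U: D(c,v)<r\},$$

$$Z(c,r)=\{v\in U: D(c,v)<r\le D(c,v)+\ell_v\}.$$

To *carve* $B(c,r)$ is to add its rim to $X$ and remove the whole ball from $U$. A carved ball is called a *cell*, and it retains its center and its radius.

Let $C$ be a cell with center $c$ and radius $r$, and let $v$ be in the current set $U$. Consider the paths from $c$ to $v$ that consist of a *head* in $C$ followed by a *tail* in $U$. The *gap* $g(v,C)$ is the minimum of $\ell(P-v)-r$ over these paths, or $\infty$ if there is none. We use three facts about gaps.

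- **(G1)** Just after $C$ is carved, $g(v,C)=D(c,v)-r$, where $D$ is computed just before. This holds because $D(c,\cdot)$ does not decrease along a shortest path. Afterwards the gap can only increase.
- **(G2)** The tail $Q$ of a path attaining the gap satisfies $\ell(Q-v)\le g(v,C)$. Indeed, the first vertex of $Q$ was not placed in $C$, so the head has length at least $r$. In particular, gaps are non-negative.
- **(G3)** If carving a later ball $B(c',r')$ leaves $v$ in $U$ and changes $g(v,C)$ from the value $g$, then $D(c',v)<r'+g$. Indeed, the ball must contain a vertex of the tail $Q$, and (G2) applies.

We say that $v$ *sees* $C$ if $g(v,C)<1$. Define

$$\varphi_v=\begin{cases}\min\Big\{k+1,\ \sum_C\big(1-g(v,C)\big)_+^p\Big\}, & v\in U,\\[2pt] 5k, & v\in U_0-U,\end{cases}$$

and let

$$\Phi=\sum_{v\in U_0}\mu_v\varphi_v,\qquad M=\max_{c\in U}\mu(B(c,4)).$$

The quantity $M$ never increases as $U$ shrinks. We write $\delta\Phi$ for the change in $\Phi$ caused by a step. The algorithm is given in Fig. 1.

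```
1  U ← U0;  X ← V − U0
2  While U is not empty
3     If some c in U sees more than k cells            (hub step)
4        Choose r in (2,3] with w(Z(c,r)) ≤ M
5     Else                                             (greedy step)
6        Choose c in U with μ(B(c,4)) = M
7        Choose r in (4,6] with w(Z(c,r)) ≤ 36k·δΦ
8     Carve B(c,r)
9     If hub steps outnumber greedy steps
10       Output the model formed by the cells, and stop
11 Output X
```

*Fig. 1. The decomposition algorithm.*

The next two lemmas show that the radii in lines 4 and 7 exist. In both, $D$ and $M$ refer to the state before the step.

**Lemma 3.2.** *In a hub step, a radius as in line 4 exists. The new cell is adjacent to more than $k$ earlier cells, and $\delta\Phi\ge-(k+1)M$.*

**Proof.** A vertex $v$ lies in $Z(c,r)$ for an interval of radii of length at most $\ell_v$. Hence

$$\int_2^3w(Z(c,r))\,dr\le\mu(B(c,3))\le M,$$

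and the radius exists.

Suppose that $c$ sees $C$, and let $Q$ be the tail of a path attaining the gap. By (G2) and $\ell_c\le1$, we have $\ell(Q)<2$. So $Q$ lies in the new cell, which is therefore adjacent to $C$.

By (G3), a vertex of $U$ outside $B(c,4)$ keeps all its gaps that are less than 1, so its potential does not decrease. A vertex of $B(c,4)$ loses at most $k+1$, and $\mu(B(c,4))\le M$. □

**Lemma 3.3.** *In a greedy step, a radius as in line 7 exists.*

**Proof.** Write $r=6-t$ with $0\le t\le2$. Fix $v\in U$, and let $f_v(t)$ be the change in $\varphi_v$ if $B(c,r)$ is carved. If $D(c,v)=\infty$, then $v$ is unaffected and never lies on the rim, so we may ignore it. Otherwise, put $y=7-D(c,v)$ and $\tau_v=\min\{2,(y-1)_+\}$. Let $C_1,\dots,C_j$ be the cells that $v$ sees, and put $z_i=1-g(v,C_i)$. Since this is a greedy step, $j\le k$.

If $t<y-1$, then $v$ is in the new cell, so $f_v(t)\ge5k-k=4k$.

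If $t\ge y-1$, then $v$ stays in $U$. It then sees at most $k+1$ cells, so the truncation in $\varphi_v$ has no effect. By (G1), the new cell contributes $(y-t)_+^p$. The cell $C_i$ contributed $z_i^p$. By (G3), this contribution changes only if $D(c,v)<r+1-z_i$, that is, only if $t<y-z_i$.

Thus Lemma 1.2 applies, and gives

$$\int_0^2t^pf_v(t)\,dt\ge\frac{\tau_v^p}{36k}.$$

On the other hand, $v$ lies on the rim only when $y-1-\ell_v\le t<y-1$. The integral of $t^p$ over these values in $[0,2]$ is at most $\ell_v\tau_v^p$. Summing over $v$, we obtain

$$\int_0^2t^p\,w(Z(c,6-t))\,dt\ \le\ \sum_v\mu_v\tau_v^p\ \le\ 36k\int_0^2t^p\,\delta\Phi(t)\,dt.$$

Hence some $t\in(0,2)$ satisfies the inequality in line 7. □

**Proof of Theorem 3.1.** We begin with the running time. Each step removes its center from $U$, so there are at most $n$ steps. The numbers $D(c,v)$ and $D(c,v)+\ell_v$ divide the permitted range of radii into $O(n)$ intervals, each open on the left and closed on the right. On each interval the ball and its rim are constant, and $\delta\Phi$ is non-decreasing in $r$. It is therefore enough to test the right endpoints. The gaps are found by shortest path computations, and all numbers have polynomial size.

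Suppose that the algorithm stops in line 10. Let $H$ be the simple graph whose vertices are the cells, two being adjacent if an edge of $G$ joins them. More than half of the cells come from hub steps. By Lemma 3.2, each of these has more than $k$ earlier neighbors, so $|E(H)|>\frac k2|V(H)|$. Every vertex of a cell is joined to the center by a path within the cell of $\ell$-length less than 7. These paths give a model of $H$ with $\ell(P_{ij})<14$ for every edge. Its span with respect to $x$ is less than $\Delta$.

Now suppose that the algorithm reaches line 11. Call the vertices of a cell that are not on its rim its *interior*. When a cell is carved, it contains every neighbor in $U$ of its interior. Hence no edge joins the interiors of two different cells. A shortest path from the center to an interior vertex stays in the interior and has $\ell$-length less than 6. So the components of $G-X$ are the non-empty interiors, and they have radius less than $6\Delta/14<\Delta/2$. A vertex with $x_v=0$ belongs to $U_0$ and lies on no rim, so it is not in $X$.

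It remains to bound $w(X)$. Since the test in line 9 always failed, the $i$th hub step comes after the $i$th greedy step. The value of $M$ at the former is at most its value at the latter, which is at most the $\mu$-value of that greedy cell. The cells are disjoint, so

$$\sum_{\text{hub steps}}M\le\mu(U_0). \tag{4}$$

Thus the rims from hub steps have total weight at most $\mu(U_0)$.

The potential starts at 0 and ends at $5k\,\mu(U_0)$. By Lemma 3.2 and (4),

$$\sum_{\text{greedy steps}}\delta\Phi\le 5k\,\mu(U_0)+(k+1)\mu(U_0)\le7k\,\mu(U_0).$$

So the rims from greedy steps have total weight at most $252k^2\mu(U_0)$. Finally, $w(V-U_0)\le\mu(V-U_0)$. Altogether $w(X)\le253k^2\mu(V)$, which is (3). □

Since (3) holds for every choice of weights, the minimax theorem gives the usual probabilistic form.

**Corollary 3.4.** *Suppose that every graph with a model in $G$ of span at most $\Delta$ has average degree at most $k$. Then there is a random set $X$ such that the components of $G-X$ always have radius less than $\Delta/2$, and $\Pr[v\in X]=O(k^2)\,x_v/\Delta$ for every vertex $v$.*

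## 4. The approximation algorithm

We do not solve $(LP_d)$. Instead we attempt to round each candidate point, and obtain a violated constraint if the attempt fails. This use of the ellipsoid method follows Carr, Fleischer, Leung and Phillips [5]. Put

$$\alpha_d=60000\,q\,d^2.$$

**Lemma 4.1.** *Consider a $q$-path problem, and let $x\in[0,1]^V$ be rational and zero on the undeletable vertices. In time polynomial in $d$ and the input size, one can find either a constraint of $(LP_d)$ violated by $x$, or a solution of weight at most $\alpha_d\sum_vw_vx_v$.*

**Proof.** Apply Theorem 3.1 with $k=4d$ and $\Delta=1/q\le1/2$.

In the first outcome $|E(H)|>2d\,|V(H)|$, and so

$$\sum_{ij\in E(H)}x(P_{ij})\le\tfrac12|E(H)|<|E(H)|-d\,|V(H)|.$$

This is a violated constraint.

In the second outcome, $X$ contains no undeletable vertex, and it has the required weight because $3542\cdot16<60000$. If $V-X$ is admissible, we are done. Otherwise, by (A2), some component of $G-X$ is inadmissible. It has a rooted spanning tree, namely a shortest path tree, whose root paths all have length less than $1/(2q)$.

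Delete non-root leaves from this tree for as long as its vertex set can be kept inadmissible, and call the result $T$. By (A1), every proper subtree of $T$ containing the root is admissible. By (A3), $T$ is therefore the union of at most $q$ root paths. Hence $x(V(T))<1$, and the constraint for $S=V(T)$ is violated. □

**Theorem 4.2.** *For every $q$-path problem there is a deterministic polynomial-time algorithm that finds a solution $X$ such that*

$$w(X)\le 60000\,q\,\nabla(G-X^*)^2\,w(X^*)$$

*for every solution $X^*$. In particular, if $G-X^*$ has no $K_h$ minor, then $w(X)=O(q\,h^2\log h)\,w(X^*)$.*

**Proof.** Fix $d\in\{1,\dots,n\}$ and an integer $W$ with $0\le W\le w(V)$. Let $K(W)$ be the feasible region of $(LP_d)$ intersected with the half-space $\sum_v w_vx_v\le W$. All its defining inequalities have polynomial encoding length.

Run the ellipsoid method on $K(W)$. Given such a bound on the encoding length and a separation oracle, this method finds a point of the polytope or shows that it is empty, in polynomial time [14, Theorem 6.4.1]. At each query point we first check the bounds, the constraints for undeletable vertices and the budget. If these hold, we apply Lemma 4.1. We stop as soon as the lemma returns a solution. Thus we either obtain a solution of weight at most $\alpha_dW$, or learn that $K(W)$ is empty.

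If the run with $W=w(V)$ gives no solution, discard this value of $d$. Otherwise, binary search finds a value $W$ whose run gives a solution and for which either $W=0$ or $K(W-1)$ is empty. We output the best solution found over all $d$.

Now let $d=\nabla(G-X^*)$. By Corollary 2.1, $K(W')$ is non-empty for all $W'\ge w(X^*)$. So $d$ is not discarded, and the search ends with $W\le w(X^*)$. The last statement follows from the Kostochka–Thomason bound. □

Applying Lemma 4.1 to an optimal point of $(LP_d)$ bounds the integrality gap.

**Corollary 4.3.** *If all admissible sets of a $q$-path problem induce graphs of density at most $d$, then $(IP_d)$ has integrality gap $O(qd^2)$.*

Some dependence on $d$ is necessary. When $d=n$ the constraints (1) are vacuous, and the remaining relaxation for multicut has gap $\Omega(\log n)$ [12]. For fixed $q$, the worst gap thus lies between $\Omega(\log d)$ and $O(d^2)$. We have not determined its order.

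Theorem 4.2 also covers the edge-deletion versions of the examples in Section 2. Subdivide each edge, give the new vertex the weight of the edge, and make the original vertices undeletable. In a minor of a subdivision, the branch sets containing no original vertex have degree at most two, and the other branch sets form a minor of the original graph. So a remainder of density $d$ becomes one of density at most $\max\{d,2\}$.

## 5. Noisy graphs and surfaces

Suppose that $G$ is obtained from a minor-free graph by adding arbitrary vertices or edges. Bansal, Reichman and Umboh [3] studied this model for independent set and constraint satisfaction problems. A small amount of such noise can create large clique minors, but it has little effect on our guarantee.

**Theorem 5.1.** *Consider a $q$-path problem with optimum value $\mathrm{OPT}$. Let $Y$ be any set of deletable vertices such that $G-Y$ has no $K_h$ minor. Without being given $Y$ or $h$, the algorithm of Theorem 4.2 finds a solution of weight*

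$$O(q\,h^2\log h)\,\big(\mathrm{OPT}+w(Y)\big).$$

*The same holds for the edge-deletion versions of the examples in Section 2, with $Y$ a set of edges.*

**Proof.** If $X^*$ is optimal, then $X^*\cup Y$ is a solution by (A1), and its remainder has no $K_h$ minor. Apply Theorem 4.2. □

For some problems every remainder excludes a fixed minor, although the input graphs do not. FVS is one of them. The following problems are others, since every graph embeds in some surface.

**Theorem 5.2.** *Let a vertex-weighted or edge-weighted graph be given with an embedding in a closed surface. In polynomial time, one can approximate the minimum weight of a set meeting all non-separating cycles within an absolute constant factor, independent of the surface. The same holds for non-contractible cycles.*

**Proof.** Both families satisfy the three-path condition and have polynomial-time membership tests [21]. A contractible cycle is separating. So in either problem, every cycle of a remainder is separating, and hence null-homologous modulo 2.

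The mod 2 intersection form therefore vanishes on a regular neighborhood of each component of the remainder. Such a neighborhood is a sphere with holes. Thus the remainder is planar, and Theorem 4.2 applies with $q=2$ and density at most 3. □

The edge version has a dual form. A *cut graph* of a cellularly embedded graph is a subgraph whose complement in the surface is a disk. Erickson and Har-Peled [10] gave an $O(\log^2 g)$-approximation for the shortest cut graph on a surface of genus $g$.

**Corollary 5.3.** *On closed surfaces, the shortest cut graph can be approximated in polynomial time within an absolute constant factor.*

**Proof.** The sphere is trivial, so assume that the surface is not a sphere. Every cut graph crosses every non-contractible cycle of the dual graph. By Theorem 5.2, we can find an edge set $F$ with this crossing property whose length is at most a constant times that of a shortest cut graph.

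Let $N$ be a regular neighborhood of $(V,F)$. Every closed curve outside $N$ is contractible, so each boundary circle of $N$ bounds a disk. Any two of these disks are nested or disjoint. Removing the interiors of the maximal ones leaves a connected surface that contains a non-contractible curve, and this surface must be a component of $N$. All faces of the corresponding component of $(V,F)$ are disks. Deleting edges that lie between different faces, one at a time, turns this component into a cut graph. □
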